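# Convergence and Failure of the Bound-to-Bound Net Model in VLSI Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Many quadratic placers minimize Half-Perimeter Wirelength (HPWL) by repeatedly rebuilding and solving the Bound-to-Bound (B2B) net model. We determine for which net sizes this iteration is sound. We allow fixed pads and net weights, and we assume fixed anchors, exact linear solves and a lower cutoff $\delta$ on pin distances. The iteration approaches the optimal value up to $O(\delta)$ on all netlists with at most $p$ pins per net if and only if $p\leqslant 3$. With four-pin nets, $n$ cells and suitable starting points, it can remain forever at $\Omega(n)$ times the optimum, however small $\delta$ is. Up to five pins, no step raises the objective by more than $O(\delta)$. With six pins, convergence can fail from every starting point. With one large net of $p$ pins, every starting point can lead to a permanent loss of a factor $\Omega(\sqrt p)$. We then give a quadratic model with two springs per pin that is sound for all net sizes. With a positive quadratic anchor term and parameters tuned to $k$, its error after $k$ linear solves is $O(\ln^4k/k^2)$.

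**Keywords** VLSI · Quadratic placement · Bound-to-Bound net model · Nonsmooth convex optimization · Iterative reweighting

## 1 Introduction

The Bound-to-Bound (B2B) net model was introduced by Spindler, Schlichtmann and Johannes [15, 16]. It replaces each net by springs that join every pin to the two extreme pins. The stiffnesses are chosen so that the model reproduces the Half-Perimeter Wirelength (HPWL) at the current placement. A placer finds the equilibrium of the springs, rebuilds the model, and repeats. Kraftwerk2 [16], SimPL [9] and ComPLx [8] all use this model.

A netlist is a hypergraph whose vertices are $n$ movable cells and some fixed pads. A net $e\in E$ has weight $w_e>0$ and $p_e\geqslant2$ pins. The two coordinate directions are independent, so we consider one of them. The problem is

$$\min_{x\in[0,W]^n} f(x)=\sum_{e\in E}w_e\,\mathrm{HPWL}_e(x)+\lambda\|x-y\|_2^2,\qquad \mathrm{HPWL}_e(x)=\max_{i\in e}x^{(i)}-\min_{i\in e}x^{(i)}. \tag{1.1}$$

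Here $y\in[0,W]^n$ is a vector of anchors, $\lambda\geqslant0$, and the pads have fixed coordinates in $[0,W]$. The case $\lambda=0$ is the initial placement problem. We write $f^*$ for the optimal value, $p=\max_e p_e$ and $\omega=\sum_e w_e$.

Chen, Cui and Zhu [3] objected that B2B does not follow the true HPWL during the optimization. They abandoned the model and applied Nesterov's techniques [12, 13] to (1.1), with $\lambda>0$, unit weights and no pads. This gave an error of $O(1/k^2)$ after $k$ iterations. Their objection leaves two questions. Does the B2B iteration actually fail to minimize HPWL? If it does, can a sparse quadratic model succeed?

For a fixed graph of springs, reweighting by inverse length is well understood. It entered placement through GORDIAN-L [14], and Alpert et al. [1] related it to Weiszfeld's method. Beck [2] proved a sublinear rate for such iteratively reweighted least squares methods. Ene and Vladu [5] bounded the complexity of a variant with monotone weights for $\ell_1$ regression. Kümmerle et al. [10] proved linear convergence for sparse recovery under a null space property. These results do not cover B2B with four or more pins, because its graph changes whenever an extreme pin is overtaken. Kennings and Markov [7] showed experimentally that earlier net models lose wirelength. We know of no previous convergence theorem or counterexample for B2B beyond three pins.

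In this paper, we answer both questions. We study the iteration with exact solves, in which pin distances below $\delta>0$ are replaced by $\delta$. For $p\leqslant3$, the classical argument gives convergence up to $3\delta\omega/4$ (Lemma 2.1). Our results are as follows.

1. Four pins already allow an unbounded loss. There are weighted netlists on which, for all sufficiently small $\delta$ and $\lambda$, every iterate has value $\Omega(n)f^*$. This happens when all cells start at the center and ties are broken by pin order. It also happens on an open set of starting points, which depends on $\delta$. Halving $\delta$ in every step does not help (Theorem 3.3).
2. For $p\leqslant5$, no step increases $f$ by more than $4\delta\omega$ (Theorem 3.1).
3. For $p=6$, there is an instance on which, for $\delta\leqslant1/10$ and every starting point, the error exceeds a fixed constant infinitely often. For $p\geqslant203$, there is an instance on which, for $\delta\leqslant1$ and every starting point, all but finitely many iterates have value at least $\sqrt p\,f^*/8$ (Theorem 3.5).
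4. A model with two free bound variables per net is sound for all $p$ and all $\lambda\geqslant0$ (Theorem 4.4). For $\lambda>0$ and suitable parameters, it attains the order $1/k^2$ of [3] up to logarithms, without momentum (Theorem 5.2).

The first result comes from an interaction between nets. Two pins of a four-pin net can exchange the role of upper bound in every step. The resulting vibration is smaller than $\delta$, but it adds up along a chain of nets. A light net attached to such a chain is short when its stiffness is computed and long when the system is solved. It therefore holds a force far above its weight.

The auxiliary variables in the fourth result are in the spirit of Lawler's representation of hypergraph cuts [11]. The analysis uses a logarithmic potential of the kind known from Physarum dynamics [17]. It also uses the principle, found in [5, 6], that a large force can be charged to a change in energy. We claim no running-time record: (1.1) is dual to a convex-cost flow problem, and almost-linear algorithms for such problems are known [4].

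Section 2 defines the iteration and treats three-pin nets. Section 3 proves the results on larger nets. Section 4 presents the new model, and Sect. 5 proves its faster rate. Section 6 discusses the scope of the results.

## 2 Notations and Basic Results

Write $r_+=\max\{r,0\}$ and $[r]_\delta=\max\{|r|,\delta\}$. Clipping all coordinates to $[0,W]$ does not increase $f$. Hence $f^*$ is also the minimum of $f$ on $\mathbb R^n$. We fix a minimizer $x^*\in[0,W]^n$. If $\lambda=0$, we assume that every connected component of the netlist contains a pad.

Given a placement $x$, sort the pins of each net by coordinate. Ties are broken arbitrarily unless a rule is stated. The first pin is the *lower bound* and the last is the *upper bound*. Let $B_e(x)$ be the set of the $2p_e-3$ pairs of pins that contain a bound. One *B2B step* maps $x$ to

$$x'=\arg\min_{z\in\mathbb R^n}\ \frac12\sum_{e\in E}\ \sum_{\{i,j\}\in B_e(x)}\frac{w_e\,(z^{(i)}-z^{(j)})^2}{(p_e-1)\,[x^{(i)}-x^{(j)}]_\delta}+\lambda\|z-y\|_2^2. \tag{2.1}$$

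The factor $1/2$ makes the gradient of the model at $x$ agree with that of $f$ when no cutoff is active. Other normalizations only rescale $\lambda$.

The springs of a net connect all its pins, so the minimizer is unique. By clipping, it lies in $[0,W]^n$. It is characterized by the balance of forces at every cell, where a spring exerts its stiffness times its new length. The *B2B iteration* is $x_{k+1}=x_k'$, with $x_0\in[0,W]^n$.

The next lemma is the standard argument for reweighting on a fixed graph; compare [1, 2].

**Lemma 2.1** *If $p\leqslant3$, then $\limsup_k f(x_k)\leqslant f^*+3\delta\omega/4$ for every starting point.*

*Proof* Here $B_e(x)$ contains all pairs, and $\mathrm{HPWL}_e$ is the sum of the pairwise distances divided by $p_e-1$. Replace each distance $|r|$ by

$$\varphi(r)=\min_{\ell\geqslant\delta}\tfrac12\left(r^2/\ell+\ell\right).$$

This gives a convex differentiable function $f_\delta$ with $f\leqslant f_\delta\leqslant f+3\delta\omega/4$. The minimum defining $\varphi$ is attained at $\ell=[r]_\delta$. So, up to a constant, the objective in (2.1) majorizes $f_\delta$ and has the same value and gradient at $x$. Its Hessian is bounded by a constant $C$ independent of $x$. Therefore

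$$f_\delta(x_{k+1})\leqslant f_\delta(x_k)-\|\nabla f_\delta(x_k)\|_2^2/(2C).$$

The gradients tend to zero and the iterates are bounded. By convexity, $\limsup_k f_\delta(x_k)\leqslant f_\delta(x^*)$. □

## 3 The B2B Iteration on Larger Nets

### 3.1 Approximate Descent up to Five Pins

**Theorem 3.1** *If $p\leqslant5$, then every B2B step satisfies $f(x')\leqslant f(x)+4\delta\omega$.*

*Proof* Orient each spring according to the sorted order at $x$. Let $r\geqslant0$ and $r'$ be its signed lengths at $x$ and $x'$. We claim that

$$\frac{r'(r'-r)}{[r]_\delta}\geqslant r'-r+4(-r')_+-\frac{9\delta}4. \tag{3.1}$$

There are three cases.

- If $r\geqslant\delta$, the left side is $r'-r+(r'-r)^2/r$, and $(r'-r)^2\geqslant4r(-r')_+$.
- If $r<\delta$ and $r'\geqslant0$, the left side minus $r'-r$ equals $(r'-r)(r'-\delta)/\delta\geqslant-\delta/4$.
- If $r<\delta$ and $r'<0$, the left side is at least $r'^2/\delta\geqslant3|r'|-9\delta/4$.

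This proves (3.1).

Fix a net $e$ with lower bound $i$ and upper bound $j$ at $x$. Its springs form $p_e-1$ edge-disjoint paths from $i$ to $j$. Hence

$$\sum r=(p_e-1)\,\mathrm{HPWL}_e(x),\qquad \sum r'=(p_e-1)\,(x'^{(j)}-x'^{(i)}).$$

Put $N_e=\sum(-r')_+$. We have

$$\mathrm{HPWL}_e(x')-(x'^{(j)}-x'^{(i)})=\Big(\max_{h\in e}x'^{(h)}-x'^{(j)}\Big)+\Big(x'^{(i)}-\min_{h\in e}x'^{(h)}\Big).$$

Each term on the right is zero or equals $(-r')_+$ for one spring. Their sum is thus at most $N_e$, unless both come from the spring $\{i,j\}$. In that case each of the $p_e-1$ paths contributes at least $x'^{(i)}-x'^{(j)}$ to $N_e$, so the sum is at most $2N_e/(p_e-1)$. Since $p_e\leqslant5$, the sum is at most $4N_e/(p_e-1)$ in both cases.

Now sum (3.1) over the net and use $(2p_e-3)/(p_e-1)\leqslant7/4$. We obtain

$$\frac1{p_e-1}\sum_{B_e(x)}\frac{r'(r'-r)}{[r]_\delta}\geqslant \mathrm{HPWL}_e(x')-\mathrm{HPWL}_e(x)-4\delta. \tag{3.2}$$

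The optimality condition of (2.1) and the convexity of the anchor term give

$$\lambda\|x'-y\|_2^2-\lambda\|x-y\|_2^2\leqslant-\sum_e\frac{w_e}{p_e-1}\sum_{B_e(x)}\frac{r'(r'-r)}{[r]_\delta}.$$

Together with (3.2), this proves the theorem. □

### 3.2 A Trap with Four-Pin Nets

The error in Theorem 3.1 vanishes with $\delta$. We show that its accumulated effect does not.

Let $T$ be a positive integer. A *unit* has terminals $s,t$, inner cells $a,b,c$, and three nets:

$$\{s,c,a,b\}\text{ of weight }3T,\qquad \{a,t\}\text{ of weight }4T,\qquad \{b,t\}\text{ of weight }3T.$$

The unit is in *state A* if the lower and upper bounds of its four-pin net are $s$ and $a$. It is in *state B* if they are $s$ and $b$. We use the rescaled coordinates $X=x/\delta$.

**Lemma 3.2** *Build the springs of a unit at a placement where each of its nets has length at most $\delta$. Apply a force $I>0$ at $t$ and the opposite force at $s$. The equilibrium coordinates $X$ of $(s,c,a,b,t)$, relative to $s$, are*

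$$\frac{I}{116T}(0,23,46,47,63)\ \text{ in state A},\qquad \frac{I}{116T}(0,22,50,44,64)\ \text{ in state B}.$$

*In both cases the new coordinates are distinct and put the unit in the other state.*

*Proof* In rescaled coordinates, each spring of the four-pin net has stiffness $T$. The springs $at$ and $bt$ have stiffnesses $4T$ and $3T$. By linearity, we may take $I=116T$ and divide all forces by $T$.

In state A the four-pin net has the springs $sa,sb,sc,ab,ac$. The balances at $c,a,b,t$ are

$$23=46-23,\qquad 4\cdot17+1=46+23,\qquad 3\cdot16=47+1,\qquad 4\cdot17+3\cdot16=116.$$

In state B it has the springs $sa,sb,sc,ab,bc$. The balances are

$$22=44-22,\qquad 4\cdot14=50+6,\qquad 3\cdot20+6=44+22,\qquad 4\cdot14+3\cdot20=116.$$

The new upper bound is $b$ in the first case and $a$ in the second. □

**Theorem 3.3** *For every integer $K\geqslant1$, there are $\delta_*,\lambda_*>0$ and a netlist with $p=4$, $\Theta(K)$ cells, three pads and integer weights of size $O(K)$, with the following property. Let $0\leqslant\lambda\leqslant\lambda_*$, and let the anchors be arbitrary. Let step $k$ use a cutoff $\delta_k$, where $0<\delta_0\leqslant\delta_*$ and $\delta_k/2\leqslant\delta_{k+1}\leqslant\delta_k$. Start with all cells at $W/2$, and break ties by the order in which the pins are listed. Then*

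$$f(x_k)\geqslant\frac K5f^*\qquad\text{for all }k.$$

*The same holds on a nonempty open set of starting points, depending on $\delta_0$, under every tie-breaking rule.*

*Proof* Put $T=64K$ and $W=2T$, and measure coordinates from the center of the region. Place pads $o_0,o_1,o_T$ at $0,1,T$.

Build two chains of $116T$ units each. In each chain, the first terminal is $o_0$, and the terminal $t$ of a unit is the terminal $s$ of the next. All terminals other than $o_0$ are cells. Call the two last terminals $t_1,t_2$. Add one cell $q$ and the nets

$$\{t_i,o_1\}\text{ of weight }T,\qquad\{t_i,q\}\text{ of weight }1\quad(i=1,2),\qquad\{q,o_T\}\text{ of weight }K.$$

Placing $q$ at $T$ and all other cells at $0$ gives wirelength $4T$. The anchor term is at most $\lambda nW^2$. So $f^*\leqslant5T$ if $\lambda_*$ is small enough.

Say that a rescaled placement $X$ has *type 1* if

- every net of every unit has length less than $1$;
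- all units of chain 1 are in state A, and all units of chain 2 are in state B;
- $|X^{(q)}-X^{(t_1)}|<1$.

Define *type 2* by exchanging the chains. List the four-pin nets as $(s,c,b,a)$ in chain 1 and as $(s,c,a,b)$ in chain 2. Then $X=0$ has type 1.

Consider a step with cutoff $\delta$ from a placement $X$ of type 1 in a fixed bounded set. Let $X'$ be the rescaled result. The springs in the units are those of Lemma 3.2. The spring $t_1q$ has stiffness $1$, and $t_2q$ has stiffness $1/\max\{|X^{(q)}-X^{(t_2)}|,1\}$. For small $\delta$, the remaining forces are

$$T\,\frac{1-\delta X'^{(t_i)}}{1-\delta X^{(t_i)}}\ \text{ on }t_i,\qquad K\,\frac{T-\delta X'^{(q)}}{T-\delta X^{(q)}}\ \text{ on }q,\qquad 2\lambda\big(y^{(j)}-\delta X'^{(j)}\big)\ \text{ on each cell }j. \tag{3.3}$$

Thus $X'$ solves a linear system whose coefficients are continuous in $(X,\delta,\lambda,y)$, also at $\delta=0$.

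We first solve this system for $\delta=\lambda=0$. It is nonsingular, since springs of positive stiffness connect every cell to $o_0$. The forces (3.3) become $T$, $K$ and $0$. By Lemma 3.2, a chain under tension $I$ has length $63I$ in state A and $64I$ in state B. Give chain 1 the tension $T+K=65K$ and chain 2 the tension $T=64K$, and set

$$X'^{(t_1)}=63\cdot65K=4095K,\qquad X'^{(t_2)}=X'^{(q)}=64\cdot64K=4096K. \tag{3.4}$$

The spring $t_1q$ then carries the force $K$, and $t_2q$ carries no force. All forces balance, so this is the solution. It does not depend on $X$. Denote it by $X_{[2]}$, and denote the placement with the chains exchanged by $X_{[1]}$.

In $X_{[2]}$, every unit has changed its state, the pins of each four-pin net are distinct, and $q$ coincides with $t_2$. Every net of a unit has length at most $50\cdot65/(116\cdot64)<1/2$. Hence there is a closed ball $\mathcal B_2$ of positive radius around $X_{[2]}$ such that all points of the compact set

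$$\mathcal C_2=\{\theta X:\ X\in\mathcal B_2,\ 1\leqslant\theta\leqslant2\}$$

have type 2 under every tie-breaking rule. Define $\mathcal B_1$ and $\mathcal C_1$ symmetrically.

For $\delta=\lambda=0$, the system maps $\mathcal C_1\cup\{0\}$ to the center of $\mathcal B_2$, and it maps $\mathcal C_2$ to the center of $\mathcal B_1$. These sets and the set of anchors are compact. By continuity, we can therefore choose $\delta_*,\lambda_*$ so that the images lie in $\mathcal B_2$ and $\mathcal B_1$, respectively, whenever $\delta\leqslant\delta_*$ and $\lambda\leqslant\lambda_*$.

Passing from $\delta_k$ to $\delta_{k+1}$ multiplies the rescaled coordinates by a number in $[1,2]$. By induction, $x_k/\delta_k$ lies alternately in $\mathcal C_2$ and $\mathcal C_1$ for $k\geqslant1$. This holds for $x_0=0$ and for every $x_0\in\delta_0\mathcal B_1$.

All cells thus stay within $C_K\delta_*$ of the center, where $C_K$ depends only on $K$. At the center, the wirelength is $KT+2T$. After decreasing $\delta_*$ if necessary, we get $f(x_k)\geqslant KT\geqslant Kf^*/5$ for all $k$. □

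A net of integer weight can be replaced by parallel copies without changing $f$ or the iteration. The theorem therefore also holds with $O(K^2)$ nets of unit weight.

### 3.3 Failure from Every Starting Point

Let $p\geqslant6$ and $W>3$. The instance $\mathcal I(p,W)$ has a single net, of weight $p-1$. Its pins are two cells, one pad at $0$, and $p-3$ pads at $1$. Both anchors are at $W$, and $\lambda=1/2$. If the cells are at $a,b\in[0,W]$, then

$$f(a,b)=(p-1)\max\{1,a,b\}+\tfrac12(W-a)^2+\tfrac12(W-b)^2.$$

A spring of length $r$ has stiffness $1/[r]_\delta$.

**Lemma 3.4** *Let $\delta\leqslant1$. From every starting point of $\mathcal I(p,W)$, both coordinates exceed $1$ after $O(\ln(2/\delta))$ steps, and they remain above $1$. If $a\geqslant b>1$ and the cell at $a$ is the upper bound, the new coordinates satisfy*

$$a'\leqslant1+\frac{2W^2}{p-3},\qquad\text{and}\qquad b'-a'\geqslant\frac{W-2a'}{2+1/[a-b]_\delta}\quad\text{if }W\geqslant2a'. \tag{3.5}$$

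*Proof* Put $\mu=\min\{2[\min\{a,b\}]_\delta,1\}$. Suppose that the smaller new coordinate is at most $\mu$. The anchor pulls that cell to the right with force at least $W-1>2$. The other cell and the pads at $1$ do not pull it to the left. The pad at $0$ pulls it with force at most $\mu/[\min\{a,b\}]_\delta\leqslant2$. This contradicts equilibrium. So both new coordinates exceed $\mu$, and the first assertion follows.

Now let $a\geqslant b>1$. The lower bound is the pad at $0$. Adding the balances of the two cells gives

$$2W-a'-b'=\frac{a'}a+\frac{b'}b+(p-3)\frac{a'-1}{[a-1]_\delta}.$$

Since $[a-1]_\delta\leqslant W$, the first inequality follows. The balance of the second cell is $W-b'=b'/b+(b'-a')/[a-b]_\delta$, that is,

$$(b'-a')\left(1+\frac1b+\frac1{[a-b]_\delta}\right)=W-a'-\frac{a'}b.$$

Since $b>1$, this gives the second inequality. □

**Theorem 3.5** *The following hold for every starting point and every tie-breaking rule.*

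*(a) On $\mathcal I(6,7/2)$ with $\delta\leqslant1/10$, every block of $C\ln(1/\delta)$ consecutive iterates contains one with $f(x_k)>f^*+1/100$. Here $C$ is an absolute constant.*

*(b) Let $p\geqslant203$, $W=\sqrt{(p-3)/2}$ and $\delta\leqslant1$. On $\mathcal I(p,W)$, all iterates after the first $O(\ln(2/\delta))$ satisfy $f(x_k)\geqslant\sqrt p\,f^*/8$.*

*Proof* By Lemma 3.4, we may assume that both coordinates exceed $1$. Let $d$ and $d'$ be the distances between the cells before and after a step.

(a) With $M=\max\{1,a,b\}$, every point of the region satisfies

$$f(a,b)\geqslant5M+(7/2-M)^2=45/4+(M-1)^2.$$

Equality holds at $(1,1)$, so $f^*=45/4$. Suppose that two consecutive iterates have $M\leqslant1.1$. Then $[d]_\delta\leqslant0.1$, and (3.5) gives

$$d'\geqslant\frac{1.3\,[d]_\delta}{1+2[d]_\delta}\geqslant\frac{13}{12}[d]_\delta.$$

As $d'\leqslant0.1$, this can happen only $O(\ln(1/\delta))$ times in succession.

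(b) Here $W\geqslant10$. By (3.5), $a'\leqslant2$ and

$$d'\geqslant\frac{W-4}3\min\{[d]_\delta,1\}.$$

The factor $(W-4)/3$ is at least $2$. So after $O(\ln(2/\delta))$ steps, the distance is permanently at least $(W-4)/3$. From then on, $f\geqslant(p-1)(W-1)/3$. On the other hand, $f^*\leqslant f(1,1)\leqslant3(p-1)/2$. The ratio is at least $2(W-1)/9\geqslant W/5\geqslant\sqrt p/8$. □

In (a), an iteration started at the optimum loses $1/100$ within $O(\ln(1/\delta))$ steps. Hence Theorem 3.1 is false for six pins, even if $4$ is replaced by any other constant.

## 4 Algorithm

The failures above come from assigning the bounds to particular pins. We now give each net two free variables $u_e,v_e$, and we define

$$h_e=\sum_{i\in e}\left(|x^{(i)}-u_e|+|x^{(i)}-v_e|\right)-(p_e-1)(u_e-v_e). \tag{4.1}$$

Write $\alpha_e=|u_e-\max_{i\in e}x^{(i)}|$ and $\beta_e=|v_e-\min_{i\in e}x^{(i)}|$.

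**Lemma 4.1** *We have $h_e\geqslant\mathrm{HPWL}_e(x)+\alpha_e+\beta_e$, with equality if $\alpha_e=\beta_e=0$.*

*Proof* Since $|r|=2r_+-r$,

$$h_e=u_e+2\sum_{i\in e}(x^{(i)}-u_e)_+-v_e+2\sum_{i\in e}(v_e-x^{(i)})_+.$$

Keeping only the largest term of each sum gives the inequality. Both sums vanish if $\alpha_e=\beta_e=0$. □

Let $z=(x,u,v)$ and $F(z)=\sum_ew_eh_e+\lambda\|x-y\|_2^2$. Then $F(z)\geqslant f(x)$. Moreover, $F(z^*)=f^*$, where $z^*$ consists of $x^*$ and its true bounds.

Each absolute value in (4.1) defines a spring $s$, with weight $w_s=w_e$ and length $t_s(z)=|r_s(z)|$, where $r_s$ is affine. Thus

$$F(z)=g(z)+\sum_sw_st_s(z),\qquad g(z)=\lambda\|x-y\|_2^2-\sum_ew_e(p_e-1)(u_e-v_e).$$

The function $g$ is convex, and $\sum_sw_s\leqslant2p\omega$. The linear part of $g$ is a constant force that pushes the two bounds of each net apart.

**Algorithm 1**

Input: the netlist, $y$, $\lambda$, a cutoff $\delta>0$ and a parameter $\tau\in(0,1/2]$.

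Initialization: set $\ell_{s,0}=\max\{W,\delta\}$ for every spring $s$.

Iterations: for $k=0,1,\dots$

1. Compute $z_{k+1}=\arg\min_z\ g(z)+\sum_s w_s\,t_s(z)^2/(2\ell_{s,k})$.
2. Set $\ell_{s,k+1}=\max\{t_s(z_{k+1}),\ (1-\tau)\ell_{s,k},\ \delta\}$ for every $s$.

Step 1 is one positive definite linear system. Its matrix is a graph Laplacian plus a nonnegative diagonal, with two springs per pin and a fixed sparsity pattern. Step 2 lets a spring soften at once, but limits how fast it can stiffen. From now on, $x_k$ denotes the cell part of $z_k$. Clipping it to $[0,W]^n$ gives a feasible placement that is at least as good.

For the analysis, put $L=\ln(1/\tau)$ and $\psi(t,\ell)=(t-\ell)^2/(2\ell)$. For $a\geqslant0$, define the potential

$$U_a(\ell)=\int_\ell^\infty\left(\frac{(a-\sigma)_+}{\sigma}+\frac{\tau(a-\sigma)_+^2}{4\sigma^2}\right)d\sigma.$$

The next lemma concerns one spring with optimal length $a$ and new length $t$.

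**Lemma 4.2** *Let $a,t\geqslant0$, $\ell\geqslant\delta$, $\ell'=\max\{t,(1-\tau)\ell,\delta\}$ and $b=(a-t)_+$. Set*

$$R=(t/\ell-1)(a-t)+\psi(t,\ell'),\qquad S=\psi(t,\ell)-\psi(t,\ell'),$$

$$\varepsilon=\delta+\tau(t-a)_++\tau(2+L/4)\,b+\tau^2b^2/\delta.$$

*Then*

$$R+(1+\tau/4)\,U_a(\ell')-U_a(\ell)\leqslant2S/\tau+\varepsilon. \tag{4.2}$$

*Proof* We first show that

$$R+U_a(\ell')-U_a(\ell)\leqslant\frac{2S}\tau+\delta+\tau(t-a)_++2\tau b+\frac{\tau^2b^2}{2\delta}. \tag{4.3}$$

Suppose that $t>\ell$. Then $\ell'=t$. Put $\rho=t/\ell$ and $\theta=1-1/\rho\in(0,1)$, so that $S=\ell(\rho-1)^2/2$. We have

$$U_a(\ell)-U_a(t)\geqslant b\ln\rho+\frac{\tau b^2\theta}{4\ell}\geqslant b\theta+\frac{\tau b^2\theta^2}{4\ell}.$$

By the arithmetic-geometric mean inequality,

$$R\leqslant b(\rho-1)=b\theta+b\theta(\rho-1)\leqslant b\theta+\frac{\tau b^2\theta^2}{4\ell}+\frac{2S}\tau.$$

These two estimates give (4.3).

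Suppose that $t\leqslant\ell$. Then $t\leqslant\ell'\leqslant\ell$, and

$$S=\frac{\ell-\ell'}2\left(1-\frac{t^2}{\ell\ell'}\right)\geqslant0.$$

The integrand of $U_a$ is nonincreasing, and $\ell-\ell'\leqslant2\tau\ell'$. Hence

$$U_a(\ell')-U_a(\ell)\leqslant2\tau b+\tau^2b^2/(2\delta).$$

It remains to bound $R$, according to which term defines $\ell'$.

- If $\ell'=\delta$, then $R\leqslant t+\psi(t,\delta)=(t^2+\delta^2)/(2\delta)\leqslant\delta$.
- If $\ell'=t$, then $1-t/\ell\leqslant\tau$, so $R\leqslant\tau(t-a)_+$.
- If $\ell'=(1-\tau)\ell$, then $S\geqslant\tau(\ell-t)/2$, so $R\leqslant(1-t/\ell)t+\psi(t,\ell)\leqslant\ell-t\leqslant2S/\tau$.

This proves (4.3).

Finally, $\ell'\geqslant\max\{t,\delta\}$ and $\ln(1+r)\leqslant L+\tau r$ for $r\geqslant0$. Therefore

$$U_a(\ell')\leqslant b\ln\left(1+\frac b\delta\right)+\frac{\tau b^2}{4\delta}\leqslant bL+\frac{5\tau b^2}{4\delta}.$$

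Adding $\tau/4$ times this inequality to (4.3) gives (4.2). □

Let $a_s=t_s(z^*)\leqslant W$. Let $R_s,S_s,\varepsilon_s$ be the quantities of Lemma 4.2 for $a=a_s$, $t=t_s(z_{k+1})$ and $\ell=\ell_{s,k}$.

**Lemma 4.3** *Suppose that, for some $\eta\geqslant0$, every step of Algorithm 1 satisfies*

$$\sum_sw_s\varepsilon_s\leqslant\tfrac12\left(F(z_{k+1})-f^*\right)+\eta. \tag{4.4}$$

*Then, for all $k\geqslant1$,*

$$f(x_k)-f^*\leqslant p\omega\max\{W,\delta\}\,(1+\tau/4)^{-k}+2\eta.$$

*Proof* Define

$$\Gamma_k=F(z_k)-f^*+\sum_sw_s\psi(t_s(z_k),\ell_{s,k}),\qquad \mathcal U_k=\sum_sw_sU_{a_s}(\ell_{s,k}).$$

The algorithm does not use $z_0$, so we may set $z_0=z^*$. Then $\Gamma_0\leqslant p\omega\max\{W,\delta\}$ and $\mathcal U_0=0$.

Since $t+\psi(t,\ell)=t^2/(2\ell)+\ell/2$, the point $z_{k+1}$ minimizes $F(z)+\sum_sw_s\psi(t_s(z),\ell_{s,k})$. Comparing it with $z_k$ gives

$$\sum_sw_sS_s\leqslant\Gamma_k-\Gamma_{k+1}. \tag{4.5}$$

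Write $t_s=t_s(z_{k+1})$. The optimality condition of step 1 and the convexity of $g$ give

$$g(z_{k+1})-g(z^*)\leqslant\sum_sw_s\frac{r_s(z_{k+1})}{\ell_{s,k}}\big(r_s(z^*)-r_s(z_{k+1})\big)\leqslant\sum_sw_s\frac{t_s}{\ell_{s,k}}(a_s-t_s).$$

Adding $\sum_sw_s\big(t_s-a_s+\psi(t_s,\ell_{s,k+1})\big)$ to both sides yields

$$\Gamma_{k+1}\leqslant\sum_sw_sR_s. \tag{4.6}$$

Now sum (4.2) with the weights $w_s$. By (4.4)–(4.6) and $F(z_{k+1})-f^*\leqslant\Gamma_{k+1}$,

$$\tfrac12\Gamma_{k+1}+(1+\tau/4)\,\mathcal U_{k+1}-\mathcal U_k\leqslant\frac2\tau(\Gamma_k-\Gamma_{k+1})+\eta.$$

For $\Lambda_k=\Gamma_k+\tau\mathcal U_k/2$, this reads $(1+\tau/4)\Lambda_{k+1}\leqslant\Lambda_k+\tau\eta/2$. Hence $\Lambda_k\leqslant(1+\tau/4)^{-k}\Gamma_0+2\eta$. Since $f(x_k)-f^*\leqslant\Lambda_k$, the lemma follows. □

**Theorem 4.4** *Let $\lambda\geqslant0$, and let $H\in(0,W]$ satisfy $\sum_ew_e\mathrm{HPWL}_e(x^*)^2\leqslant\omega H^2$. Run Algorithm 1 with $0<\tau\leqslant1/(2p)$ and $\delta=\tau H$. Then, for all $k\geqslant1$,*

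$$f(x_k)-f^*\leqslant p\omega W(1+\tau/4)^{-k}+p\tau\big(6\omega H+(6+L/2)f^*\big).$$

*Proof* The total length of the springs of a net $e$ is at most $p_e(\mathrm{HPWL}_e+\alpha_e+\beta_e)$. By Lemma 4.1, this is at most $p\,h_e$. Hence $\sum_sw_st_s(z)\leqslant pF(z)$ for all $z$, and in particular $\sum_sw_sa_s\leqslant pf^*$.

At $z^*$, the two springs of a pin have total length $\mathrm{HPWL}_e(x^*)$. So $\sum_sw_sa_s^2\leqslant p\omega H^2$. Using $b\leqslant a$ and $(t-a)_+\leqslant t$, we obtain

$$\sum_sw_s\varepsilon_s\leqslant2p\omega\tau H+p\tau F(z_{k+1})+p\tau(2+L/4)f^*+p\omega\tau H.$$

Since $p\tau\leqslant1/2$, condition (4.4) holds with $\eta=p\tau\big(3\omega H+(3+L/4)f^*\big)$. Lemma 4.3 completes the proof. □

The choice $H=W$ is always admissible. So every prescribed accuracy can be reached, for all net sizes. If $H$ is close to the root mean square of the optimal net lengths, then the width $W$ enters the number of iterations only through a logarithm.

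## 5 Speeding Up the Convergence

For $\lambda>0$, the cutoff can be taken of order $\tau^2$ instead of $\tau$. Let $\Delta$ be the largest total weight of the nets containing one cell. Put

$$D=\max\{W,\,6\Delta/\lambda\},\qquad m(r)=\min\{r^2,\,D|r|\}.$$

The function $F$ is not strongly convex in the bound variables. The following growth property is sufficient.

**Lemma 5.1** *If $\lambda>0$, then for every $z$,*

$$\sum_sw_s\,m\big(t_s(z)-a_s\big)\leqslant3pD\,\big(F(z)-f^*\big).$$

*Proof* By Lemma 4.1 and the strong convexity of $f$,

$$F(z)-f^*\geqslant\lambda\|x-x^*\|_2^2+\sum_ew_e(\alpha_e+\beta_e). \tag{5.1}$$

Let $\xi_e=\max_{i\in e}|x^{(i)}-x^{*(i)}|$. A spring attached to $u_e$ satisfies $|t_s(z)-a_s|\leqslant2\xi_e+\alpha_e$. Distinguishing $\alpha_e\leqslant\xi_e$ from $\alpha_e>\xi_e$, we get

$$m(t_s(z)-a_s)\leqslant9\xi_e^2+3D\alpha_e.$$

The same holds with $\beta_e$ for a spring attached to $v_e$. Moreover, $\sum_ew_e\xi_e^2\leqslant\Delta\|x-x^*\|_2^2$. Therefore

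$$\sum_sw_s\,m(t_s(z)-a_s)\leqslant18p\Delta\|x-x^*\|_2^2+3pD\sum_ew_e(\alpha_e+\beta_e).$$

Since $6\Delta\leqslant\lambda D$, the lemma follows from (5.1). □

**Theorem 5.2** *Let $\lambda>0$. Run Algorithm 1 with $0<\tau\leqslant1/(12p)$ and $\delta=12pD\tau^2$. Then, for all $k\geqslant1$,*

$$f(x_k)-f^*\leqslant p\omega D\left((1+\tau/4)^{-k}+96\,p\,\tau^2(1+L/8)^2\right).$$

*In particular, if $k\geqslant2$ and $k/\ln k\geqslant108p$, the choice $\tau=9\ln k/k$ gives*

$$f(x_k)-f^*=O\!\left(\frac{p^2\omega D\ln^4k}{k^2}\right).$$

*Proof* Note that $\delta\leqslant\tau D$. For one spring, put $\mu=\tau^2m(t-a)/\delta$.

If $0\leqslant t-a\leqslant D$, then $\tau(t-a)\leqslant\mu+\delta/4$. If $t-a>D$, then $\tau(t-a)\leqslant\mu$, because $\delta\leqslant\tau D$. If $t<a$, then $b\leqslant W\leqslant D$, so $\mu=\tau^2b^2/\delta$ and

$$\tau(2+L/4)\,b\leqslant\mu+\delta(1+L/8)^2.$$

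In all three cases, $\varepsilon\leqslant2\mu+2\delta(1+L/8)^2$. By Lemma 5.1,

$$\sum_sw_s\varepsilon_s\leqslant\frac{6pD\tau^2}{\delta}\big(F(z_{k+1})-f^*\big)+4p\omega\delta(1+L/8)^2.$$

The first coefficient equals $1/2$. So Lemma 4.3 applies with $\eta=4p\omega\delta(1+L/8)^2$. As $\max\{W,\delta\}\leqslant D$, the first bound follows.

For $\tau=9\ln k/k\leqslant1/24$, we have $(1+\tau/4)^{-k}\leqslant k^{-2}$ and $L\leqslant\ln k$. This gives the second bound. □

## 6 Final Remarks

Lemma 2.1 and Theorem 3.3 show that B2B loses its guarantee at exactly the net size where its graph starts to depend on the placement. The objection of [3] is thus justified in the worst case. By Theorems 4.4 and 5.2, the defect is not inherent in sparse quadratic models. For $\lambda>0$, the method of [3] still has cheaper iterations and a smaller error bound than Theorem 5.2. Theorem 4.4, in contrast, remains valid at $\lambda=0$.

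Our counterexamples concern the undamped iteration (2.1), with exact solves and fixed anchors. They do not measure the loss on industrial circuits, or in a full placer that updates its anchors after each solve. Algorithm 1 has not been tested on benchmarks. It remains open whether a fixed bound on the net size allows an unbounded loss from every starting point.
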